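# Slow convergence and divergence of the superdifferential descent for a differential inclusion with affine data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies Fominyh's superdifferential (steepest) descent method, with exact line search, for boundary value problems with differential inclusions. Its stationarity measure $\Psi_k$ is known to tend to zero, and for affine data a standard argument gives $\sum\Psi_k^2<\infty$. One explicit solvable six-dimensional problem with affine data shows the limits of this result. Every nonincreasing square-summable sequence is eventually a lower bound for $|\Psi_k|$ for some $C^\infty$ initial point. For another $C^\infty$ initial point the iterates diverge, and their limit points fill a segment. These initial points change sign infinitely often, and the limit points are stationary but are not solutions. From polynomial initial points, for which all assumptions of the known convergence theorem hold, the method may need order $\varepsilon^{-2}$ iterations to reach $|\Psi_k|\le\varepsilon$, and may make arbitrarily many oscillations of a fixed amplitude.

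## 1. Introduction

In paper [1] a boundary value problem for a nonsmooth differential inclusion is reduced to minimizing a superdifferentiable functional $I(x,z)$, in which the trajectory and its derivative are independent variables. The steepest descent method with exact line search is applied to this functional, and the directional derivatives $\Psi_k$ along the descent directions are proved to tend to zero. Results of the same type for related methods are given in [2], [3]. It is natural to ask for a rate, and for convergence of the iterates themselves.

The most promising case is that of affine data, when $I$ is a minimum of convex quadratic functionals. We show that even here the elementary estimate $\sum\Psi_k^2<\infty$ (Theorem 4.1) is sharp (Theorem 8.1), and that the iterates need not converge, even weakly (Theorem 8.2). Both effects occur in one fixed problem. The initial points are smooth, but their sign changes accumulate at the final time. They therefore violate the finite partition assumption of [1], which Theorem 4.1 does not need. The finite-time versions (Theorem 8.3) use polynomial initial points and satisfy all the assumptions of [1].

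Note the closest earlier results. For smooth nonconvex functions, examples requiring almost $\varepsilon^{-2}$ steps with exact line search are constructed in [4], and oracle lower bounds are proved in [5], [6]. Divergent descent sequences are given in [7], and with exact line search in [8]. In these works the bad behaviour is built into a specially designed objective. For analytic or semialgebraic objectives in finite dimension, the Łojasiewicz inequality forces bounded descent sequences to converge under standard step conditions [7], [9]. Our problem has a fixed piecewise quadratic integrand with rational coefficients, and only the initial point varies.

The construction is a controlled cascade. The initial point is negative on many short intervals. When one interval changes sign, the trajectory shifts enough to switch a later one. This resembles threshold cascades [10] and the slow runs of Lloyd's method on the line [11]. We prescribe the lengths of the intervals and find their positions by a fixed point theorem. Two such cascades then push the iterates back and forth along a direction in which the limiting quadratic functional is constant.

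## 2. Basic definitions and notations

Let $\mathcal H=L_n^2[0,T]\times L_n^2[0,T]$, with elements $X=(x,z)$, scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The $L^1$ and $L^\infty$ norms are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The components of $W\in\mathcal H$ are $W^{x_i}$ and $W^{z_i}$. Put $a^\pm=\max\{\pm a,0\}$, let $1_S$ be the indicator of $S$, and let
$$Vq(t)=\int_0^tq(u)\,du,\qquad V^*q(t)=\int_t^Tq(u)\,du .$$

We use the Schauder–Tychonoff theorem: a continuous map of a nonempty convex compact subset of a Hausdorff locally convex space into itself has a fixed point.

## 3. Statement of the problem

Following [1, Section 6], consider the inclusion
$$\dot x_i\in F_i(x)=A_ix+\sum_j\overline a_{ij}\operatorname{co}\{f_{ij1}(x),\dots,f_{ijk(j)}(x)\},\qquad i=\overline{1,n},$$
where $\overline a_{ij}\ge0$, with the conditions $x(0)=x_0$, $x_j(T)=x_{Tj}$ for $j\in J$, and $s(x(t))=0$. The data are called *affine* if $s$ and all $f_{ijp}$ are affine. The functional of [1] is
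$$I(x,z)=\frac12\sum_i\|\operatorname{dist}(z_i,F_i(x))\|^2+\frac12\sum_{j\in J}\big(x_{0j}+Vz_j(T)-x_{Tj}\big)^2+\frac12\|s(x)\|^2+\frac12\|x-x_0-Vz\|^2 .$$

At a point $X_k$ the method takes an element $W_k$ of the largest norm in the superdifferential $\overline\partial I(X_k)$. It puts $X_{k+1}=X_k-\alpha_kW_k$, where $\alpha_k$ minimizes $I(X_k-\alpha W_k)$ over all $\alpha\ge0$. The stationarity measure is
$$\Psi_k=\min_{\|g\|=1}\frac{\partial I(X_k)}{\partial g}=-\|W_k\|.$$

The convergence theorem of [1, Section 8] assumes a bounded level set, bounded steps, and Lipschitz gradients of the smooth pieces of $I$. It also assumes that at each iterate $[0,T]$ splits into finitely many intervals with fixed active functions. We ask how far its conclusion $\Psi_k\to0$ can be strengthened for affine data.

## 4. An upper estimate for the functional $I(x,z)$

**Theorem 4.1.** *For affine data the method is defined for every $X_0\in\mathcal H$, its iterates are bounded, and $\sum_k\Psi_k^2\le2LI(X_0)$, where $L$ depends only on the data.*

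*Proof.* Replace each convex hull by a convex combination with measurable weights $\lambda(t)$. This gives convex quadratic functionals $I_\lambda$ with $I=\min_\lambda I_\lambda$, whose Hessians are bounded by a common constant $L$. Danskin's formula for the integrand, dominated convergence and measurable selection give
$$\frac{\partial I(X)}{\partial g}=\min_{W\in\overline\partial I(X)}\langle W,g\rangle,\qquad \overline\partial I(X)=\{\nabla I_\lambda(X)\mid I_\lambda(X)=I(X)\}.$$
An element of the largest norm is found pointwise in $t$, as in [1]. The sets $F_i$ have linear growth, so Gronwall's lemma bounds the level sets of $I$. Hence the line search has a solution. If $W_k=\nabla I_\lambda(X_k)$ with $I_\lambda(X_k)=I(X_k)$, then
$$I(X_{k+1})\le I_\lambda(X_k-W_k/L)\le I(X_k)-\|W_k\|^2/(2L).$$
Summation completes the proof. ∎

## 5. Reduction to a quadratic problem

From now on $T=1/4$ and $b=1/16$. Consider the inclusion
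$$
\begin{gathered}
\dot x_1=-1+\tfrac18x_3,\qquad \dot x_2=-1-\tfrac18x_3,\qquad \dot x_3=\tfrac18x_4,\qquad \dot x_4\in[-10^{13},10^{13}],\\
\dot x_5\in\operatorname{co}\{0,-bx_1\},\qquad \dot x_6\in\operatorname{co}\{0,-bx_2\}
\end{gathered}\tag{1}
$$
with the conditions
$$x(0)=(\tfrac{401}4,\tfrac{401}4,0,0,0,0),\quad x_1(T)=x_2(T)=100,\quad x_3(T)=0,\quad x_5(T)=x_6(T)=2000.\tag{2}$$
We take $s\equiv0$. To have a genuine hyperplane one may add $\dot x_7=0$, $x_7(0)=0$, $s=x_7$. If $x_7=z_7=0$ initially, this changes nothing below. The index $i$ now takes the values $1,2$.

The problem has a $C^1$ solution. Take $g=10^6\sin^3(8\pi t)$ and
$$x_{1,2}=100+T-t\pm g,\qquad x_3=8\dot g,\qquad x_4=64\ddot g.$$
Then $|\dot x_4|<10^{13}$ and $b\int_0^Tx_i^-\,dt>3000$. So we may put $x_{i+4}=c_ibVx_i^-$ with suitable $c_i\in(0,1)$.

For a pair of sets $S=(S_1,S_2)$ define a quadratic functional $I_S$ as follows. In $I$, omit the distance term for $z_4$, and replace the distance for $z_{i+4}$ by $z_{i+4}+b1_{S_i}x_i$. If $|z_4|\le10^{13}$, then $I\le I_S$.

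Call a point *$S$-regular* if, almost everywhere, $|z_4|<10^{13}$, $z_{i+4}>bx_i^-$, $x_i<0$ on $S_i$, and $x_i>0$ off $S_i$. At such a point $I=I_S$ and $\overline\partial I=\{\nabla I_S\}$.

Let $X^*=(x^*,\dot x^*)$, where
$$x^*=(100+T-t,\ 100+T-t,\ 0,\ 0,\ 1600t,\ 1600t).$$
This point is $\varnothing$-regular, $\nabla I_\varnothing(X^*)=0$, and $I(X^*)>0$. Thus $\nabla I_\varnothing(X)=H(X-X^*)$, where $H=D^*D$ and
$$DX=\Big(\big(z_1-\tfrac18x_3,\ z_2+\tfrac18x_3,\ z_3-\tfrac18x_4,\ z_5,\ z_6\big),\ \ x-Vz,\ \ (Vz_j(T))_{j\ne4}\Big).$$
Let $\Pi$ be the orthogonal projection onto $\ker H$, and write $Y^\perp=Y-\Pi Y$. Let $\mathbf e_j\in\mathcal H$ have $z_j\equiv1$ and all other components zero.

**Lemma 5.1.**

(a) *$H=H_0+K$, where $K$ is bounded from $L^1$ to $L^\infty$ and $H_0$ is a constant symmetric matrix. This matrix is the identity on the components $x_1,x_2,z_5,z_6$ and zero on $z_4$. Its other eigenvalues lie in $[0.6,1.4]$.*

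(b) *$\|H\|<1.7$, and $H$ has a bounded inverse $H^{-1}$ on $(\ker H)^\perp$.*

(c) *The kernel consists of the pairs $v=(x,\dot x)$ with $x=(g,-g,8\dot g,64\ddot g,0,0)$, $x(0)=0$ and $g(T)=\dot g(T)=0$. Moreover,*
$$g(t)=\int_0^T\kappa(t,u)v^{z_4}(u)\,du,\qquad \kappa(t,u)=\frac{(T-t)^2-((u-t)^+)^2}{128}.\tag{3}$$

(d) *$\|(Y^\perp)^{z_4}\|_\infty\le C\|Y\|$, and $H^{-1}$ maps bounded functions to bounded functions.*

(e) *The elements $Z_i=-100H^{-1}\mathbf e_i$ are well defined, vanish in the coordinates numbered $5,6$, and satisfy*
$$\langle a_1Z_1+a_2Z_2,\mathbf e_i\rangle=-100a_i+40(a_1+a_2).$$

*Proof.* We have
$$K(x,z)=\big(-Vz,\ V^*Vz-V^*x\big)+\sum_{j\ne4}Vz_j(T)\,\mathbf e_j.$$
Since $\|V\|\le T/\sqrt2$, the first two parts of $DX$ differ from $((z_j)_{j\ne4},x)$ by an operator of norm at most $\sqrt2/8<0.18$. The same holds with $V$ omitted. This gives (a) and $\|H\|\le1.18^2+T<1.7$.

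On the subspace $z_4=0$ these two parts form an isomorphism. So the range of $D$ contains a closed subspace of finite codimension and is closed, which gives (b). Solving $Dv=0$ and applying Taylor's formula at $T$ gives (c).

Write $Y^\perp=D^*(q,r,\mu)$ with $\|(q,r,\mu)\|\le C\|Y\|$. Its $z_4$-component is $-V^*r_4$, which proves the estimate in (d). If $HY$ is bounded, the identity $H_0Y=HY-KY$ bounds the other components.

Finally, $\mathbf e_i$ belongs to the range of $D^*$. For $f=a_1\mathbf e_1+a_2\mathbf e_2$, the number $\langle H^{-1}f,f\rangle$ is the least value of $\|(q,r,\mu)\|^2$ subject to $D^*(q,r,\mu)=f$. In the first four coordinates this equation says that $r=0$, $q_3=\mu_3=0$, $q_1=q_2=c$ is constant, and $\mu_i=a_i-c$. Hence
$$\langle H^{-1}f,f\rangle=\min_c\big(2Tc^2+(a_1-c)^2+(a_2-c)^2\big)=a_1^2+a_2^2-\tfrac25(a_1+a_2)^2 .$$
Polarization gives (e), since $H$ does not couple the coordinates $5,6$ to the others. ∎

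## 6. Constructing a sequence with prescribed switchings

Take a strictly decreasing sequence $m_k\to0$. Put $\delta_k=m_k-m_{k+1}$ and $\eta_k=m_k^{1/4}$, and suppose that
$$\delta_0\ge\eta_0m_0,\qquad \delta_k\le10\eta_km_k,\qquad |\delta_{k+1}-\delta_k|\le10\eta_k\delta_k.\tag{4}$$
We consider two cases.

* **Symmetric case:** $\sigma=0$, and the sequence is arbitrary subject to (4).
* **Oscillating case:** $\sigma=1/20$ and $\delta_k=\delta(m_k)$, where $\delta(m)=m^4(Q+m_0^{-15/4}m)$.

Here $Q\ge1$ is a sufficiently large absolute constant, and $m_0$ is below a sufficiently small absolute constant. Constants in $O(\cdot)$ are absolute and do not depend on $Q$. In the second case (4) holds because $\delta(m)\le2m^{5/4}$ and $\delta'(m)\le5\delta(m)/m$ for $m\le m_0$.

We repeatedly use the following *contraction rule*. Let $\omega_k$ be a product of fixed powers of $m_k$ and $\delta_k$, and fix $\lambda<1$. If $a_k\ge0$, $a_0=O(\omega_0)$ and $a_{k+1}\le\lambda a_k+O(\omega_k)$, then $a_k=O(\omega_k)$. This holds because $\omega_{k+1}/\omega_k=1+O(\eta_0)$.

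**The intervals.** With the upper sign for $i=1$, put
$$m_{ik}=m_k(1\pm\sigma\sin\ln m_k),\quad \delta_{ik}=m_{ik}-m_{i,k+1},\quad \tau_{ik}=100m_{ik}-80m_k,\quad \nu_{ik}=\tau_{ik}-\tau_{i,k+1}.$$
Then $\delta_{1k}+\delta_{2k}=2\delta_k$, $\delta_{i,k+1}=\delta_{ik}+O(\eta_k\delta_k)$, and
$$|\delta_{ik}-\delta_k|\le0.08\delta_k,\qquad 15m_k\le\tau_{ik}\le25m_k,\qquad 12\delta_k\le\nu_{ik}\le28\delta_k .$$

Let $\mathcal T$ consist of the families $(t_{ik})_{k\ge0}$ such that
$$|T-t_{ik}-\tau_{ik}|\le m_k^{9/8},\qquad t_{i,k+1}-t_{ik}\ge\nu_{ik}/2,\tag{5}$$
and, in the symmetric case, $t_{1k}=t_{2k}$. This set is convex and compact in the product topology, and it contains $(T-\tau_{ik})$.

Fix a family in $\mathcal T$. Let $E_{ik}$ be the open interval with centre $t_{ik}$ and length $\delta_{ik}$. For each $i$ these intervals are disjoint. Put
$$S_{ik}=\bigcup_{j>k}E_{ij},\qquad S_k=(S_{1k},S_{2k}),\qquad \Omega_k=[T-30m_k,T]\supset E_{ik}\cup S_{ik}.$$
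We want $x_i$ to become positive on $E_{ik}$ exactly at the $k$-th iterate.

**The initial point.** The function $\sum_i(m_{i0}Z_i+\delta_{i0}H^{-1}Z_i)$ is $O(m_0)$ in $L^\infty$ by Lemma 5.1(d). Mollify it to obtain a smooth $Y_0$ at $L^2$ distance at most $m_0^2$.

Choose smooth functions $\chi_{ik}(u)$ that equal $1$ for $|u|\ge(1+m_0)\delta_{ik}/2$ and lie in $(0,1]$ for $|u|>\delta_{ik}/2$. For $|u|<\delta_{ik}/2$ require values in $[-m_0^2,0)$ if $k\ge1$, and in $(0,m_0^2]$ if $k=0$. In the symmetric case take $\chi_{1k}=\chi_{2k}$. Put
$$\chi_i(t)=\chi(t)\prod_{k\ge0}\chi_{ik}(t-t_{ik}).$$
Here $\chi$ is smooth, takes values in $(0,1]$ on $[0,T)$, equals $1$ on $[0,T-m_0^2]$, and vanishes at $T$ so fast that $\chi_i\in C^\infty[0,T]$. One $\chi$ serves all of $\mathcal T$, because on each $[0,T-u]$ the derivatives of the product are bounded uniformly over $\mathcal T$.

Let $X_0$ be $X^*+Y_0$ with its $x_i$-component multiplied by $\chi_i$, $i=1,2$. This point is smooth and $S_0$-regular, and $\|X_0-X^*\|=O(\sqrt{m_0})$.

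**The sequence.** Disregarding the actual signs for the moment, define
$$W_k=\nabla I_{S_k}(X_k),\qquad \alpha_k=\operatorname*{argmin}_{\alpha}I_{S_{k+1}}(X_k-\alpha W_k),\qquad X_{k+1}=X_k-\alpha_kW_k.\tag{6}$$
The difference $N_k=W_k-H(X_k-X^*)$ has only the components
$$N_k^{x_i}=b1_{S_{ik}}(z_{i+4}+bx_i),\qquad N_k^{z_{i+4}}=b1_{S_{ik}}x_i,$$
evaluated at $X_k$. Split the iterates as $X_k=X^*+Y_k+P_k$ by setting
$$P_0=X_0-X^*-Y_0,\qquad G_k=P_k+N_k,\qquad P_{k+1}=P_k-\alpha_kG_k,\qquad U_k=W_k-G_k.$$
Since $H_0$ is the identity on the components of $P_k$ and $G_k$, we obtain
$$
\begin{aligned}
U_k&=HY_k+KP_k, & Y_{k+1}&=Y_k-\alpha_kU_k,\\
G_{k+1}&=(1-\alpha_k)G_k+N_{k+1}-N_k,\qquad & U_{k+1}&=(1-\alpha_kH)U_k-\alpha_kKG_k.
\end{aligned}\tag{7}
$$

At the point $X_k$ define
$$y_{ik}=x_{0i}+Vz_i,\qquad p_{ik}=2000-Vz_{i+4}(T)+V^*(x_{i+4}-Vz_{i+4}),$$
$$\phi_{ik}=y_{ik}-bp_{ik},\qquad d_{ik}=(x_i-\phi_{ik},\ z_{i+4}-p_{ik}+b\phi_{ik}).$$
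Direct differentiation gives
$$(W_k^{x_i},W_k^{z_{i+4}})=\begin{cases}Bd_{ik}&\text{on }S_{ik},\\ (x_i-y_{ik},\ z_{i+4}-p_{ik})&\text{off }S_{ik},\end{cases}\qquad B=\begin{pmatrix}1+b^2&b\\ b&1\end{pmatrix}.\tag{8}$$
Thus $x_i$ follows $\phi_{ik}$ on $S_{ik}$, and follows $y_{ik}$ elsewhere. Writing $\Delta$ for the forward difference in $k$, we have on $S_{ik}$
$$d_{i,k+1}=(1-\alpha_kB)d_{ik}-(\Delta\phi_{ik},\ \Delta p_{ik}-b\Delta\phi_{ik}).\tag{9}$$
Note that $\|1-\alpha B\|\le1/15$ whenever $|\alpha-1|\le10^{-3}$.

Let $\Gamma_k$ have the components $\Gamma_k^{x_i}=-100\cdot1_{E_{ik}}$, and all others zero.

**Lemma 6.1.** *For every family in $\mathcal T$, sequence (6) is well defined and has the following properties.*

(a) *$\alpha_k=1+O(\eta_k)$ and $\|W_k-\Gamma_k\|=O(\eta_k\sqrt{\delta_k})$. On $S_{ik}$, $d_{ik}=O(\delta_k/\eta_k)$.*

(b) *On $\Omega_k$, $\phi_{ik}=T-t-\tau_{ik}+O(\eta_km_k)$ and $\Delta\phi_{ik}=\nu_{ik}+O(\eta_k\delta_k)$. On $[0,T]$, $p_{ik}=1600+O(\eta_km_k)$ and $\Delta p_{ik}=O(\eta_k\delta_k)$.*

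(c) *$\|Y_k\|_\infty=O(Q^{-1}+m_0^{1/8})$ and $\|Y_k^\perp\|+\|P_k\|_1+\|P_k\|^2=O(m_k)$.*

*Proof.* We use induction, with the following weaker hypothesis on $\Omega_j$:
$$
\begin{aligned}
&|\phi_{ij}|\le40m_j,\qquad |p_{ij}-1600|\le m_j&&(j\le k),\\
&|\alpha_j-1|\le10^{-3},\qquad |\Delta\phi_{ij}|+|\Delta p_{ij}|\le30\delta_j&&(j<k).
\end{aligned}
$$
For $k=0$ it follows from the choice of $Y_0$ and Lemma 5.1(e). We derive (a)–(c) for all $j\le k$, with constants independent of $k$. For small $m_0$ they imply the hypothesis for $k+1$.

*Step 1: the intervals.* We have $d_{i0}=O(m_0)=O(\delta_0/\eta_0)$ on $S_{i0}$. By (9) and the contraction rule, $d_{ij}=O(\delta_j/\eta_j)=O(m_j)$ on $S_{ij}$. Hence on this set
$$N_j^{x_i}=100+O(m_j),\qquad N_j^{z_{i+4}}=O(m_j).\tag{10}$$
For $j<k$, these two components of $N_{j+1}-N_j$ are $O(\delta_j/\eta_j)$ on $S_{i,j+1}$ by (8). On $E_{i,j+1}$ they equal those of $-N_j$. Therefore
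$$\|N_{j+1}-N_j-\Gamma_{j+1}\|_1=O(\eta_j\delta_j),\qquad \|N_{j+1}-N_j-\Gamma_{j+1}\|=O(\eta_j\sqrt{\delta_j}).\tag{11}$$
The element $G_0-\Gamma_0$ obeys the same bounds with $j=0$, since its two norms are $O(m_0^2)$ and $O(m_0)$.

If $q$ vanishes outside $\Omega_j$, then
$$\Big\|V^*q-\int_0^Tq\,dt\Big\|=O(\sqrt{m_j}\,\|q\|_1).\tag{12}$$
So $KP_0=100\sum_im_{i0}\mathbf e_i+O(m_0^{3/2})$ in $L^2$. The choice of $Y_0$ now gives
$$\Big\|U_0-\sum_i\delta_{i0}Z_i\Big\|=O(\eta_0\delta_0).\tag{13}$$

*Step 2: the step length.* By Lemma 5.1(b), $1-\alpha_jH$ is a uniform strict contraction on $(\ker H)^\perp$. Thus (7), (11), (13) and the contraction rule give
$$\|G_j\|_1=O(\delta_j),\qquad \|G_j\|=O(\sqrt{\delta_j}),\qquad \|U_j^\perp\|=O(\delta_j).$$

In the symmetric case the sequence is invariant under the isometry that interchanges the coordinates $1,2$, interchanges $5,6$, and changes the signs of $3,4$. This isometry acts as $-1$ on $\ker H$, so $\Pi U_j=\Pi Y_j=0$.

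In the oscillating case, $HN_j=N_j+KN_j$ implies
$$\Pi U_j=\Pi N_j+\Pi KG_j.\tag{14}$$
By (3) and (10), $\|\Pi U_j\|=O(m_j^3+\delta_j)$, and here $\delta_j\ge m_j^4$. So in both cases
$$\|U_j\|=O(\eta_j\sqrt{\delta_j}),\qquad m_j^2\|\Pi U_j\|=O(\eta_j\delta_j).\tag{15}$$

Since $HG_j=G_j+KG_j$, both $\|W_j\|^2$ and $\langle HW_j,W_j\rangle$ equal $\|G_j\|^2+O(\eta_j\delta_j)$. Using (8) and the bound on $d_{ij}$, we obtain, for $S=S_j$ and for $S=S_{j+1}$,
$$\langle\nabla I_S(X_j),W_j\rangle=\|W_j\|^2+O(\eta_j\delta_j),\qquad \langle\nabla^2I_S\,W_j,W_j\rangle=\|W_j\|^2+O(\eta_j\delta_j).\tag{16}$$
On $E_{ij}$ the $j$-th iterate has $x_i=O(m_j)$ and $y_{ij}=100+O(m_j)$. Hence $\|W_j\|^2\ge\delta_j$. It follows that $\alpha_j$ is well defined and equals $1+O(\eta_j)$.

Returning to (7) and (11), we get
$$\|G_j-\Gamma_j\|_1=O(\eta_j\delta_j),\qquad \|G_j-\Gamma_j\|=O(\eta_j\sqrt{\delta_j}).\tag{17}$$
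This proves (a).

*Step 3: the increments.* By (12) and (17), $KG_j=-H\sum_i\delta_{ij}Z_i+O(\eta_j\delta_j)$ in $L^2$. So the error $R_j=U_j^\perp-\sum_i\delta_{ij}Z_i$ satisfies
$$R_{j+1}=(1-\alpha_jH)R_j+O(\eta_j\delta_j).$$
With (13), this gives $\|R_j\|=O(\eta_j\delta_j)$.

Now $\Delta y_{ij}=-\alpha_jVU_j^{z_i}$. On $\Omega_j$ the contribution of $\Pi U_j$ is $O(\eta_j\delta_j)$ by (3) and (15). By Lemma 5.1(e), the contribution of $U_j^\perp$ is
$$-\alpha_j\langle U_j^\perp,\mathbf e_i\rangle+O(\sqrt{m_j}\,\delta_j)=\nu_{ij}+O(\eta_j\delta_j).$$
The components of $W_j$ numbered $5,6$ come only from $R_j$ and $G_j-\Gamma_j$. Hence $\Delta p_{ij}=O(\eta_j\delta_j)$. This proves the increment formulas in (b).

*Step 4: motion along the kernel.* Only the oscillating case needs consideration. Put
$$\gamma_j(u)=\int_0^T(N_j^{x_1}-N_j^{x_2})\kappa(t,u)\,dt,\qquad \beta_j=\gamma_j(0).$$
By (3), (7) and (14),
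$$\Pi Y_l=\Pi\Big(Y_0-\sum_{j<l}\alpha_jKG_j-\sum_{j<l}\alpha_j\gamma_j\mathbf e_4\Big).\tag{18}$$
Here $\sum_j\|KG_j\|_\infty=O(m_0)$. Since $0\le\kappa(t,u)\le(T-t)(T-u)$, we also have
$$\gamma_j(u)=O\big(m_j^2(T-u)\big),\qquad \gamma_j(u)=\beta_j\quad\text{if }T-u\ge30m_j.\tag{19}$$

Define
$$\rho(u)=(20+5\sin u)^2\Big(1+\frac{\sin u+\cos u}{20}\Big),\qquad \psi_0(u)=\frac{100}{128}\big(\rho(u)-\rho(u+\pi)\big).$$
Using (5) and (10), and replacing a Riemann sum by its integral, we find
$$\beta_j=\frac{100}{128}\sum_{l>j}(\delta_{1l}\tau_{1l}^2-\delta_{2l}\tau_{2l}^2)+O(m_j^{25/8})=m_j^3\psi(\ln m_j)+O(m_j^{25/8}),$$
where $\psi(u)=\int_{-\infty}^0e^{3w}\psi_0(u+w)\,dw$. Note that $\psi(u+\pi)=-\psi(u)$. Also $\psi\not\equiv0$, because $\psi'+3\psi=\psi_0$ and $\psi_0(0)\ne0$.

The interval $[m_{j+1},m_j]$ has length $\delta(m_j)$. Therefore, for $l<l'\le k$,
$$\sum_{j=l}^{l'-1}\alpha_j\beta_j=\int_{\ln m_{l'}}^{\ln m_l}\frac{\psi(u)\,du}{Q+m_0^{-15/4}e^u}+O(m_l^{1/8}).\tag{20}$$
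The function $\psi$ has a bounded primitive and the denominator is monotone, so the integral is $O(Q^{-1})$. Moreover,
$$\sum_{30m_j>T-u}m_j^2(T-u)=O\Big((T-u)\int_{(T-u)/60}^\infty\frac{dm}{Qm^2}\Big)=O(Q^{-1}).$$
Together with (19), this shows that the bracket in (18) is $O(Q^{-1}+m_0^{1/8})$ in $L^\infty$.

*Step 5: the remaining estimates.* The bounds for $P_j=G_j-N_j$ follow from (10) and Step 2. From $HY_j=U_j-KG_j+KN_j$, (10) and (12) we get
$$Y_j^\perp=\sum_im_{ij}Z_i+O(\eta_jm_j)\quad\text{in }L^2 .$$
As in Step 3, it follows that $y_{ij}=100+T-t-\tau_{ij}+O(\eta_jm_j)$ on $\Omega_j$; the kernel contributes only $O(m_j^2)$ there. The components of $Y_j+P_j$ numbered $5,6$ are $O(\eta_jm_j)$ in $L^1$. Hence $p_{ij}=1600+O(\eta_jm_j)$, and (b) is proved.

By Step 4 and Lemma 5.1(d), both $\|Y_j\|$ and $\|Y_j^{z_4}\|_\infty$ are $O(Q^{-1}+m_0^{1/8})$. For the other components use
$$Y_{j+1}=(1-\alpha_jH_0)Y_j-\alpha_jK(Y_j+P_j).$$
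On them $1-\alpha_jH_0$ is a pointwise strict contraction, which gives (c). ∎

## 7. On realizing the prescribed switchings by the method

We now choose the centres so that the prescribed signs are the actual ones.

**Theorem 7.1.** *In both cases of Section 6 there is a family in $\mathcal T$ for which (6) is the sequence produced by the superdifferential descent method for problem (1), (2). Every $X_k$ is $S_k$-regular, every line search has a unique solution, and*
$$\Psi_k^2=2\cdot10^4\,\delta_k\,(1+O(\eta_k)).\tag{21}$$

*Proof.* **The centres.** We have $\dot\phi_{ik}=z_i+b(x_{i+4}-Vz_{i+4})$. By Lemma 6.1(c), $\dot\phi_{ik}\in[-1.1,-0.9]$. So by Lemma 6.1(b), the equation
$$\phi_{ik}(\hat t_{ik})=\tfrac32\nu_{ik}$$
has a unique solution, and $T-\hat t_{ik}=\tau_{ik}+O(m_k^{5/4})$. The increment formula gives
$$\phi_{ik}(\hat t_{i,k+1})=\big(\tfrac12+O(\eta_k)\big)\nu_{ik},\qquad \phi_{ik}(\hat t_{i,k+2})=\big(-\tfrac12+O(\eta_k)\big)\nu_{ik}.\tag{22}$$
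In particular $\hat t_{i,k+1}-\hat t_{ik}\ge\nu_{ik}/2$. Thus $(t_{ik})\mapsto(\hat t_{ik})$ maps $\mathcal T$ into itself.

The lengths $\delta_{ik}$ are fixed and summable, so $1_{S_{ik}}$ and $X_0$ depend continuously on the family in $L^2$. By induction so does every $X_k$. Hence $\phi_{ik}$ depends on it continuously in the uniform norm, and the map is continuous. Take a fixed point, which exists by the Schauder–Tychonoff theorem.

**The signs.** By (22), the bound on $\dot\phi_{ik}$, and $\nu_{ik}\ge12\delta_k$,
$$\phi_{ik}\ge0.4\nu_{ik}\ \text{ on }E_{i,k+1},\qquad \phi_{ik}\le-0.4\nu_{ik}\ \text{ on }S_{i,k+1}.\tag{23}$$

We claim that $|d_{ik}|\le2(|\phi_{ik}|+\nu_{ik})$ on $S_{ik}$. For $k=0$ this holds because $x_i=O(m_0^2)$ and $z_{i+4}=p_{i0}=1600$ there. The induction step follows from (9):
$$|d_{i,k+1}|\le\tfrac2{15}\big(|\phi_{i,k+1}|+2.1\nu_{ik}\big)+1.1\nu_{ik}\le2\big(|\phi_{i,k+1}|+\nu_{i,k+1}\big).$$

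Write $X(\alpha)=(x(\alpha),z(\alpha))=X_k-\alpha W_k$, and let $|\alpha-1|\le10^{-3}$. On $S_{ik}$, relations (8) and (23) give
$$|x_i(\alpha)-\phi_{ik}|\le|d_{ik}|/15<|\phi_{ik}|/2 .$$
So $x_i(\alpha)$ is positive on $E_{i,k+1}$ and negative on $S_{i,k+1}$. On both sets $x_i(\alpha)=O(m_k)$ and $z_{i+4}(\alpha)=1600+O(m_k)$.

Off $S_{ik}$, the pair $(x_i,z_{i+4})$ moves the fraction $\alpha$ of the way to $(y_{ik},p_{ik})\in[99,102]\times[1599,1601]$. By induction it stays in $[0,200]\times[1500,1700]$, and $x_i(\alpha)>0$. Also $|z_4(\alpha)|<1$ by Lemma 6.1(c).

Thus $X(\alpha)$ is $S_{k+1}$-regular for $|\alpha-1|\le10^{-3}$. In particular, every $X_k$ is $S_k$-regular and $\overline\partial I(X_k)=\{W_k\}$. Formula (21) follows from Lemma 6.1(a).

**The line search.** Now let $\alpha\ge0$ be arbitrary. At $X_k$ the functions $h_i=z_{i+4}-bx_i^-$ are positive and uniformly bounded. We have
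$$\tfrac12\operatorname{dist}^2\big(z_{i+4}(\alpha),F_{i+4}(x(\alpha))\big)\ge h_i\big(z_{i+4}(\alpha)-bx_i(\alpha)^-\big)-\tfrac12h_i^2 .$$
Write $x_i(\alpha)^-=-1_{S_{ik}}x_i(\alpha)+\varrho_i$. On $S_{ik}$ we have $\varrho_i\le\alpha|W_k^{x_i}|$, and the integral of this bound is $O(\alpha\eta_k\delta_k)$.

Off $S_{ik}$, the inequality $\varrho_i>0$ requires $W_k^{x_i}=x_i-y_{ik}>0$. Then $x_i>1$, so $\varrho_i\le\alpha^2((W_k^{x_i})^+)^2$. Since $\Gamma_k\le0$, the integral of this bound is at most $\alpha^2\|W_k-\Gamma_k\|^2$.

Drop the nonnegative distance term for $z_4$, and keep only the curvature of $\frac12\|x-x_0-Vz\|^2$. By Lemma 6.1(a), $\|W_k^x-VW_k^z\|^2=\|W_k\|^2(1+O(\eta_k))$. Consequently
$$I(X(\alpha))-I(X_k)\ge\|W_k\|^2\Big(\tfrac12(\alpha-1)^2-\tfrac12-O(\eta_k)(\alpha+\alpha^2)\Big).$$
On the other hand, (16) gives
$$I(X(1))\le I_{S_k}(X(1))=I(X_k)-\big(\tfrac12+O(\eta_k)\big)\|W_k\|^2.$$
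Hence every global minimizer on the ray satisfies $|\alpha-1|=O(\sqrt{\eta_k})<10^{-3}$. For such $\alpha$ we have $I=I_{S_{k+1}}$, whose unique minimizer on the ray is $\alpha_k$. ∎

## 8. Examples of slow convergence and divergence

All statements of this section concern the fixed problem (1), (2).

**Theorem 8.1.** *There is $c_0>0$ with the following property. For every nonincreasing sequence $\varepsilon_k\ge0$ with $\sum\varepsilon_k^2\le c_0$, there is a $C^\infty$ initial point with $\|X_0-X^*\|\le1$ such that $X_k\to X^*$ and $|\Psi_k|\ge\varepsilon_k$ for all $k$. If only $\sum\varepsilon_k^2<\infty$ is assumed, the inequality can be ensured for all large $k$.*

*Proof.* Fix a large integer $a$, put $c_0=a^{-5}$, and define
$$\delta_k=(k+a)^{-5}\max\Big\{1,\ \max_{j\le k}(j+a)^5\varepsilon_j^2\Big\},\qquad m_k=\sum_{j\ge k}\delta_j .$$
By monotonicity of $\varepsilon_j$, the maximum is at most $1+5\sum_{j=1}^k(j+a)^4\varepsilon_j^2$. Hence
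$$m_0\le\tfrac12a^{-4}+\tfrac52c_0\le a^{-4},\qquad \delta_0=a^{-5}\ge m_0^{5/4}.$$
The sequence $\delta_k$ is nonincreasing, and $(k+a)^5\delta_k$ is nondecreasing. Therefore
$$0\le1-\frac{\delta_{k+1}}{\delta_k}\le\frac5{k+a},\qquad m_k\ge\frac{(k+a)\delta_k}4\ge\frac1{4(k+a)^4}.$$
These inequalities imply (4).

Apply Theorem 7.1 in the symmetric case. Then $\Psi_k^2\ge\delta_k\ge\varepsilon_k^2$. Since $\Pi Y_k=0$, Lemma 6.1(c) gives $X_k\to X^*$. For the last assertion, replace $\varepsilon_k$ by $\min\{\varepsilon_k,c\}$ with a sufficiently small $c>0$. ∎

**Theorem 8.2.** *There is a $C^\infty$ initial point for which the limit points of the iterates in $\mathcal H$ form a nondegenerate segment. They are all stationary, with the value $I(X^*)>0$. The first coordinates $X_k^{x_1}$ do not converge even weakly in $L^2$.*

*Proof.* Apply Theorem 7.1 in the oscillating case. By Lemma 6.1(c), $X_k=X^*+\Pi Y_k+o(1)$.

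In (18) the series $\sum\alpha_jKG_j$ converges. The sums $\sum_{j<k}\alpha_j(\gamma_j(u)-\beta_j)$ are uniformly bounded by Step 4. By (19) they are eventually constant for each $u<T$, so they converge in $L^2$. Now (20) gives, for some $\overline X\in\mathcal H$,
$$X_k=\overline X+\frac1Q\Big(\int_0^{\ln m_k}\psi(u)\,du\Big)\Pi\mathbf e_4+o(1).$$

The primitive of $\psi$ is periodic and nonconstant. The numbers $\ln m_k$ tend to $-\infty$ with steps tending to zero. So the limit points of the scalar factor fill a nondegenerate interval.

The kernel element with $g=t^3(T-t)^2$ is not orthogonal to $\mathbf e_4$, so $\Pi\mathbf e_4\ne0$. By Lemma 5.1(c), its $x_1$-component is nonzero.

Finally, each limit point has the form $X^*+v$, where $v\in\ker H$ is uniformly small. Such a point is $\varnothing$-regular and stationary, and it has the value $I(X^*)$. ∎

The initial points in these two theorems change sign infinitely often near $T$. Every finite part of their runs can be reproduced under the assumptions of [1].

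**Theorem 8.3.** *There are $c>0$ and two balls in $\mathcal H$ at positive distance from each other with the following properties.*

(a) *For every sufficiently small $\varepsilon>0$, some polynomial initial point gives $\Psi_k<-\varepsilon$ for all $k\le c\varepsilon^{-2}$.*

(b) *For every $N$, some polynomial initial point gives iterates that pass from one ball to the other at least $N$ times.*

*These initial points satisfy $\|X_0-X^*\|\le2$. If ties between vertices of the pointwise superdifferential are broken in a fixed order, their runs satisfy all assumptions of the convergence theorem of [1].*

*Proof.* First we show that one step of the method is continuous at each point $X_k$ of Theorem 7.1. Let $X^l\to X_k$ in $\mathcal H$ and $W^l\in\overline\partial I(X^l)$. Pass to a subsequence that converges almost everywhere and has an $L^2$ majorant.

By regularity, the integrand is continuously differentiable near $X_k(t)$ for almost every $t$. So $W^l\to W_k\ne0$ by dominated convergence. The step lengths are bounded, because the level sets are bounded. Each of their limit points solves the line search at $X_k$, and hence equals $\alpha_k$.

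Thus any finite part of the run is approximated arbitrarily well by runs from nearby initial points. Polynomials are dense in $\mathcal H$. For (a), apply this to Theorem 8.1 with $\varepsilon_k=2\varepsilon$ for $k<\lfloor c_0/(4\varepsilon^2)\rfloor$ and $\varepsilon_k=0$ afterwards. For (b), apply it to Theorem 8.2, with small open balls about the ends of the segment.

It remains to check the assumptions. At a piecewise polynomial point, the active functions and the vertex of the largest norm are determined by signs of piecewise polynomials. Hence all directions and iterates are piecewise polynomial, and the finite partition assumption holds. The level sets and the displacements are bounded, and the smooth pieces are quadratic with uniformly bounded Hessians. ∎

**Remark 8.4.** By Theorems 4.1 and 8.3, the worst-case number of iterations needed to reach $\Psi_k\ge-\varepsilon$ from polynomial initial points with $\|X_0-X^*\|\le2$ has exact order $\varepsilon^{-2}$.

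**Remark 8.5.** In Theorem 8.2, $m_k\sim(3Qk)^{-1/3}$. So $|\Psi_k|$ has order $k^{-2/3}$, while the iterates oscillate with a fixed amplitude, asymptotically periodically in $\ln k$. We do not know whether divergence is possible when the finite partition assumption holds at every iterate, or when $I(X_k)\to0$.
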